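# Secure State Estimation with Derogatory Dynamics: Polynomial Complexity under a Bounded Cogirth–Strength Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for an $n$-dimensional linear Gaussian system when an adversary controls $p$ of its $m$ scalar sensors. Li and Mo gave a low-complexity secure estimator for $2p$-sparse observable systems with a non-derogatory system matrix. We construct an estimator that is secure for every $2p$-sparse detectable system. Without attack, it equals the output of a stable fixed-gain Kalman filter at each time with any prescribed probability below one. In exact arithmetic with known eigenvalues, the design and each online step take $(m+n)^{O(\beta)}$ operations, where $\beta$ is the largest cogirth–strength ratio of the output matrix restricted to an unstable eigenspace. Non-derogatory systems have $\beta=1$. A network of decoupled non-derogatory subsystems in which each sensor reads at most two subsystems has $\beta\le2$, although its geometric multiplicities are unbounded. One step then costs $O(m^2n^2+n^3)$ operations. If sensors may read three subsystems, checking $2p$-sparse detectability is coNP-hard.

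## I. Introduction

Many cyber-physical systems, such as vehicle formations and clock networks, contain many copies of one device and measure the copies against each other. Their system matrices have eigenvalues of large geometric multiplicity. This paper asks whether their state can be estimated at low cost when some sensors are malicious.

One line of research decodes a finite window of measurements. Fawzi et al. [2] use $\ell_0$ minimization and an $\ell_1$ relaxation that needs a stronger condition, and Shoukry et al. [3] use satisfiability solvers. A second line selects among estimators built on sensor subsets [4], [5]. For bounded noise, Nakahira and Mo [5] prove that $2p$-sparse detectability is necessary, and they attain this limit with $\binom mp$ observers.

A third line exploits structure. Mao et al. [6] split the noiseless problem over generalized eigenspaces. They obtain polynomial complexity under eigenvalue observability, which for scalar sensors forces all geometric multiplicities to be one. The local identification of Kim et al. [7] remains combinatorial within each sensor group. The median method of Lee et al. [8] needs one basis adapted to the unobservable subspaces of all sensors. For Gaussian noise, Li and Mo [1] build on the Kalman filter decomposition of Liu et al. [9] and obtain a convex secure estimator with an easily checked security condition, provided $A$ is non-derogatory. Their later work [10] reaches $2p$-sparse detectability, still with unstable eigenvalues of geometric multiplicity one.

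We remove the multiplicity assumption and bound the cost by a ratio $\beta$ that can stay small while the multiplicities grow. Operations are counted in exact arithmetic, with the eigenvalues of $A$ given.

- For every $2p$-sparse detectable system, our estimator is secure and recovers the fixed-gain Kalman estimate with adjustable probability. Checking the condition, designing the estimator and running one step each take $(m+n)^{O(\beta)}$ operations (Theorem 5).
- The cost is polynomial for any number of decoupled non-derogatory subsystems if each sensor reads at most two of them, with arbitrary gains. It is also polynomial if the sensing graph has bounded treewidth (Corollary 1).
- Absolute measurements together with any one rational sensor type on three or more subsystems make the check coNP-hard (Theorem 6).

Several ingredients are borrowed. Base packing is due to Edmonds [11]. Karger [12] used packings to find minimum cuts, and Cong, Xu and Zhao [13], [14] develop this method for matroid cogirth and study the cogirth–strength ratio. Our design-phase test is an instance of that method. We claim no priority for it, or for the ratio bounds of Theorem 4, which extend the Nash-Williams–Tutte bound for graphs. The decoder combines information sets [15] with a quantile criterion [16], and the final clipping is a limited-translation rule [17]. Our contribution is the estimator: it reduces noisy estimation with arbitrary Jordan structure to decoding on ordinary eigenspaces, and uses packings to decode stably up to the limit $2p$.

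*Organization:* Section II states the problem and the known results. Section III develops the estimator, Section IV gives an example, and Section V concludes. Longer proofs are in the Appendix.

*Notations:* $M'$ is the conjugate transpose of $M$ and $M^\dagger$ its pseudoinverse. $M_i$ is row $i$, and $M_B$ consists of the rows indexed by $B$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, while $\|\cdot\|_\infty$ is the maximum norm or the norm it induces. The support of a subspace is the union of the supports of its vectors.

## II. Problem Formulation and Preliminary Results

### A. Secure dynamic state estimation

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k)+a(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The vectors $x(0)\sim N(0,\Sigma)$, $w(k)\sim N(0,Q)$ and $v(k)\sim N(0,R)$ are mutually independent. Write $z(k)=Cx(k)+v(k)$ for the unattacked output.

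**Definition 1.** An attack is *$p$-sparse* if some set $\mathcal I$ of at most $p$ sensors contains $\operatorname{supp}a(k)$ for all $k$. The attack may depend on the whole noise realization.

**Definition 2.** The system is *$s$-sparse detectable* (*observable*) if it remains detectable (observable) after any set of at most $s$ sensors is removed.

**Definition 3** ([1])**.** An estimator $\{\phi_k\}$ is *secure* if, for every $p$-sparse attack,
$$\sup_k\mathbb E\|\phi_k(y(0:k))-\phi_k(z(0:k))\|^2<\infty .$$

A constant estimator meets this definition, so we will also bound the estimation error itself.

We are given a gain $K$ for which $A-KCA$ is Schur stable. The case of interest is the steady-state Kalman gain. The corresponding filter is
$$\hat x(k)=(A-KCA)\hat x(k-1)+Ky(k),\qquad \hat x(-1)=0.\tag{2}$$

An *operation* is an exact arithmetic operation, comparison, square root or logarithm. The eigenvalues of $A$ are part of the input, as in [1], where $A$ is given in Jordan form.

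### B. Preliminary Results

The result we improve is the following.

**Theorem 1** (Li and Mo [1])**.** Let $A$ be nonsingular and non-derogatory, and let $K$ be the steady-state Kalman gain. Suppose $A-KCA$ has $n$ distinct eigenvalues, none shared with $A$. If the system is $2p$-sparse observable, then the LASSO estimator of [1] is secure.

For $H\in\mathbb C^{m\times g}$, define the *cogirth* and the *strength*
$$d(H)=\min_{\theta\ne0}|\operatorname{supp}H\theta|,\qquad \sigma(H)=\min_{U\neq0}\frac{|\operatorname{supp}HU|}{\dim U},$$
where $U$ ranges over subspaces of $\mathbb C^g$. Both are unchanged by invertible column operations, and $d/g\le\sigma\le d$. Put $\beta(H)=d/\sigma\in[1,g]$, with $\beta(H)=1$ if $d=0$. A *basis* of $H$ is a set $B$ of $g$ row indices with $H_B$ invertible.

For an eigenvalue $\lambda$ of $A$, let the columns of $V_\lambda$ be an orthonormal basis of $\ker(A-\lambda I)$, and put $H_\lambda=CV_\lambda$. Let $\Lambda$ be the set of eigenvalues with $|\lambda|\ge1$, and define
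$$\beta=\max_{\lambda\in\Lambda}\beta(H_\lambda)\qquad(\beta=1\text{ if }\Lambda=\varnothing).$$
The Popov–Belevitch–Hautus test gives
$$\text{the system is $s$-sparse detectable}\iff d(H_\lambda)>s\ \text{ for all }\lambda\in\Lambda.\tag{3}$$

We use the following theorem of Edmonds [11]. A matroid of rank $g$ on a set $E$ has $r$ disjoint bases if and only if $|E\setminus X|\ge r(g-\operatorname{rank}X)$ for all $X\subseteq E$. A polynomial algorithm using independence tests finds such bases or reports that none exist.

**Lemma 1.** If $d(H)\ge1$, one can find in polynomially many operations positive integers $r\le m$ and $\ell\le g$ with $r/\ell=\sigma(H)$, and bases $B_1,\dots,B_r$ that use each row at most $\ell$ times.

*Proof.* Every basis meets $\operatorname{supp}HU$ in at least $\dim U$ rows. Hence $r$ bases using each row at most $\ell$ times can exist only if $r/\ell\le\sigma$.

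Conversely, for a row set $X$, taking $U=\ker H_X$ gives $m-|X|\ge\sigma(g-\operatorname{rank}H_X)$. If $r/\ell\le\sigma$, Edmonds' condition therefore holds after each row is replaced by $\ell$ copies.

Finally, $\sigma$ is a fraction with numerator at most $m$ and denominator at most $g$. Try all such pairs $(r,\ell)$ and keep a feasible one of largest ratio. ∎

## III. Main Results

We first build a static decoder for one matrix $H$ and identify systems with small $\beta$. We then assemble the dynamic estimator.

### A. Decoding with a bank of bases

A *$q$-bank* of $H$ is a family of bases such that every set of at most $q$ rows is disjoint from some member.

**Theorem 2.** Let $d=d(H)\ge1$, $\sigma=\sigma(H)$, $0\le q\le d$ and $t=\lfloor q/\sigma\rfloor$. A deterministic procedure with input $(H,q)$ and cost $(g(q+1))^t\operatorname{poly}(m,g)$ reports failure if $q=d$. If $q<d$, it returns a $q$-bank with at most
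$$m\,(g(q+1))^t$$
members. Moreover, for $q<d$, every $q$-bank has at least $e^{q/\sigma}$ members.

*Proof.* Note that $t\le g$. For each basis $B_j$ of Lemma 1 and each $t$-element set $T\subseteq B_j$, start from $J=B_j\setminus T$. While $|J|<g$, list the rows outside the row span of $H_J$. If there are at most $q$, report failure. Otherwise, branch by adding each of the first $q+1$ of them to $J$. The leaves are bases, and there are at most $r\binom gt(q+1)^t$ of them.

The rows outside the span of $H_J$ include $\operatorname{supp}H\theta$ for every nonzero $\theta\in\ker H_J$. So the procedure cannot fail when $q<d$.

Suppose it does not fail, and let $|\mathcal I|\le q$. Since $\sum_j|B_j\cap\mathcal I|\le\ell q$, some $B_j$ meets $\mathcal I$ in at most $\lfloor\ell q/r\rfloor=t$ rows. Choose $T\supseteq B_j\cap\mathcal I$. At every branching, one of the $q+1$ choices avoids $\mathcal I$. The leaves therefore form a $q$-bank. No $d$-bank exists, because $\operatorname{supp}H\theta$ meets every basis when $\theta\neq0$. Thus the procedure fails for $q=d$.

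For the lower bound, let $U$ attain $\sigma$ and put $F=\operatorname{supp}HU$, so that $|F|\ge d>q$. Every basis contains at least a fraction $1/\sigma$ of $F$. A uniformly random $q$-subset of $F$ thus avoids a given basis with probability at most $(1-1/\sigma)^q\le e^{-q/\sigma}$. A union bound over the bank finishes the proof. ∎

Running the procedure for $q=0,1,\dots$ until it fails computes $d(H)$ and a $q$-bank for every $q<d(H)$. Throughout this computation $t\le\beta(H)$.

**Remark 1.** A detectable sensor subset contains a basis of $H_\lambda$ for each $\lambda\in\Lambda$. A family of detectable subsets that has an unattacked member under every $p$-sparse attack therefore needs at least $e^{p/\sigma(H_\lambda)}$ members. The quantity $p/\sigma$ in the exponent is thus unavoidable for such families.

Now let $d(H)>2p$, and let $\mathcal B_p$ and $\mathcal B_{2p}$ be the banks of Theorem 2. Given $\eta\in\mathbb C^m$, form the candidates $\theta_B=H_B^{-1}\eta_B$ for $B\in\mathcal B_p$. Score each by the $(p+1)$-th largest of the residuals $|\eta_i-H_i\theta_B|$. Let $D(\eta)$ be a candidate of least score, with ties broken in a fixed order. With the inverses stored, this costs $O(mg|\mathcal B_p|)$ operations.

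**Theorem 3.** Let $d(H)>2p$, and put
$$\Gamma=\max_{B\in\mathcal B_p}\|HH_B^{-1}\|_\infty,\qquad \kappa=\sqrt g\,(2+\Gamma)\max_{B\in\mathcal B_{2p}}\|H_B^{-1}\|.$$
For all $\theta$, all $e$, and all $a$ with $|\operatorname{supp}a|\le p$,
$$\|D(H\theta+e+a)-\theta\|\le\kappa\|e\|_\infty .$$

*Proof.* Write $\varepsilon=\|e\|_\infty$, $\mathcal I=\operatorname{supp}a$ and $\hat\theta=D(H\theta+e+a)$. Some $B\in\mathcal B_p$ avoids $\mathcal I$, and then $\theta_B-\theta=H_B^{-1}e_B$. The residuals of $\theta_B$ outside $\mathcal I$ are at most $(1+\Gamma)\varepsilon$, and hence so is its score.

It follows that the residuals of $\hat\theta$ are at most $(1+\Gamma)\varepsilon$ outside some set $\mathcal J$ of at most $p$ rows. For $i\notin\mathcal I\cup\mathcal J$ we obtain $|H_i(\hat\theta-\theta)|\le(2+\Gamma)\varepsilon$. Some member of $\mathcal B_{2p}$ avoids $\mathcal I\cup\mathcal J$, and inverting $H$ on it gives the bound. ∎

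### B. Systems with a small ratio

The next assumption is used only to bound $\beta$. The estimator does not need to know the decomposition.

**Assumption 1.** In some coordinates $A=\operatorname{diag}(A_1,\dots,A_N)$, and every unstable eigenvalue of each $A_u$ has geometric multiplicity one in $A_u$.

Different blocks may be identical, so the multiplicities of $A$ can be as large as $N$. Sensor $i$ *reads* subsystem $u$ if block $u$ of $C_i$ is nonzero. We allow $c\ge0$ *common* subsystems, such as shared biases, which any sensor may read. The *sensing graph* has the other subsystems as vertices, and joins two of them when some sensor reads both.

**Theorem 4.** Under Assumption 1:

1. If each sensor reads at most two subsystems besides the common ones, then $\beta\le c+2$.
2. If the sensing graph has treewidth at most $b$, then $\beta\le c+b+1$.

The proof is in Appendix B.

### C. Secure Information Fusion

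Let the system be $2p$-sparse detectable. By (3), each $\lambda\in\Lambda$ has a decoder $D_\lambda$ for $H_\lambda$, with constant $\kappa_\lambda$.

Let $L\le n$ be the degree of the minimal polynomial of $A$. Let $\Pi_\lambda$ be the spectral projector of $\lambda$ and $\nu_\lambda$ the size of its largest Jordan block. Since $\Pi_\lambda$ is a polynomial in $A$, there are scalars $f_{\lambda,j,l}$ with
$$\sum_{l=0}^{L-1}f_{\lambda,j,l}A^l=(A-\lambda I)^j\Pi_\lambda,\qquad 0\le j<\nu_\lambda .$$
At time $k\ge L-1$, put $\tau=k-L+1$ and compute
$$\eta_{\lambda,j}=\sum_{l=0}^{L-1}f_{\lambda,j,l}\,y(\tau+l).\tag{4}$$
These filters act on each sensor separately, so they do not spread the attack.

Next we descend through the Jordan chains, using the same decoder at every level. With $S_\lambda=(A-\lambda I)^\dagger$ and $\hat\xi_{\lambda,\nu_\lambda}=0$, compute for $j=\nu_\lambda-1,\dots,0$
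$$\hat\xi_{\lambda,j}=S_\lambda\hat\xi_{\lambda,j+1}+V_\lambda D_\lambda\big(\eta_{\lambda,j}-CS_\lambda\hat\xi_{\lambda,j+1}\big).\tag{5}$$
Set
$$\bar x(k)=\operatorname{Re}\Big(A^{L-1}\sum_{\lambda\in\Lambda}\hat\xi_{\lambda,0}\Big),\tag{6}$$
and $\bar x(k)=0$ for $k<L-1$. The proposed estimate is the point nearest to the Kalman estimate in a ball around $\bar x(k)$:
$$\tilde x(k)=\operatorname*{arg\,min}_{\|u-\bar x(k)\|\le\gamma}\|u-\hat x(k)\|.\tag{7}$$

**Theorem 5.** For any pair $(A,C)$, $2p$-sparse detectability can be decided in $(m+n)^{O(\beta)}$ operations. Suppose it holds and $A-KCA$ is Schur stable. Within the same bound one can construct (4)–(6) and a finite number $\rho$ such that, for every $\delta\in(0,1)$, the choice
$$\gamma=\rho\Big(1+\sqrt{2\ln(1/\delta)}\Big)$$
has the following properties.

1. The estimator (7) is secure. For every $p$-sparse attack and every $k$,
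$$\mathbb E\|\tilde x(k)-x(k)\|^2\le(\gamma+\rho)^2 .$$
2. Without attack, $\mathbb P\big(\tilde x(k)=\hat x(k)\big)\ge1-\delta$ for every $k$.
3. One step costs $O\big(n^3+m^2n^2\,(n(p+1))^{\lceil\beta/2\rceil-1}\big)$ operations.

The proof is in Appendix A. The systems of Theorem 1 and of [10] have $\beta=1$. Even for them, Theorem 5 needs neither invertibility of $A$ nor any condition on the eigenvalues of $A-KCA$ beyond stability. Combining Theorems 4 and 5 gives the following.

**Corollary 1.** Let Assumption 1 hold, and let each sensor read at most two subsystems. Then $2p$-sparse detectability can be checked in polynomially many operations. When it holds, the estimator of Theorem 5 has polynomial design cost and takes $O(m^2n^2+n^3)$ operations per step, whatever the values of $p$ and $N$. More generally, all costs are polynomial in both cases of Theorem 4 when $b$ and $c$ are fixed.

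**Remark 2.** The proof uses only that at most $p$ sensors are attacked in each window of $L$ samples, so the attacked set may move. For a $2p$-sparse observable system, one may also let $\Lambda$ be the whole spectrum and define $\beta$ accordingly. Then $\bar x(k)=x(k)$ for all $k\ge L-1$ when $w=v=0$.

### D. Sensors that read three subsystems

Fix nonzero rationals $\alpha_1,\dots,\alpha_h$ with $h\ge3$. An *$\alpha$-network* has $A=I$, and each of its sensors measures either one coordinate or $\sum_j\alpha_jx_{u_j}$ for distinct indices $u_1,\dots,u_h$. It satisfies Assumption 1 with scalar subsystems.

**Theorem 6.** For every such $\alpha$, deciding $2p$-sparse detectability of $\alpha$-networks is coNP-hard. Moreover, suppose a polynomial-time algorithm recovers the state of every $2p$-sparse detectable $\alpha$-network from one noiseless measurement with at most $p$ corrupted entries. Then such an algorithm exists for all $2p$-sparse detectable pairs $(I,C)$ with $C$ rational.

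The proof is in Appendix C.

## IV. Example

The following example, worked by hand, shows that the proof of Theorem 1 does not extend to the systems of Corollary 1. Take two identical double integrators,
$$A=\operatorname{diag}(J,J),\qquad J=\begin{bmatrix}1&1\\0&1\end{bmatrix},$$
with positions $s_1,s_2$. Use five sensors for each of $s_1$, $s_1+s_2$, $s_2$ and $s_2-s_1$. The only eigenvalue is $\lambda=1$, and $H_\lambda$ has five copies of each of the rows
$$(1,0),\quad(1,1),\quad(0,1),\quad(-1,1).$$
Thus $d=15$ and $\sigma=10$, and $p=7$ attacked sensors can be tolerated.

Pairing the first type with the third, and the second with the fourth, gives ten disjoint bases. They form a $7$-bank, with $\Gamma=2$ and $\kappa\le4\sqrt6$. Recursion (5) decodes the velocities from $y(k)-y(k-1)$ and then the positions from $y(k-1)$. Each decoding compares ten candidates, whereas the estimator of [5] uses $\binom{20}7=77520$ observers.

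The proof in [1] verifies the condition
$$\sum_{i\in\mathcal I}\|P_iG_iu\|_1<\sum_{i\notin\mathcal I}\|P_iG_iu\|_1\qquad(u\ne0,\ |\mathcal I|\le p).\tag{8}$$
Here the $P_i$ are design matrices, and $G_i$ has rows $C_iA(A-\pi_jI)^{-1}$, where the $\pi_j$ are the eigenvalues of $A-KCA$. In our example no choice of the $P_i$ satisfies (8) with $p=7$.

Indeed, on eigenvectors $u$ we have $\|P_iG_iu\|_1=\omega_i|C_iu|$ for constants $\omega_i\ge0$. Averaging (8) over permutations of identical sensors leaves one weight per type, say $\omega_1,\dots,\omega_4$. The positions $(0,1)$ produce the terms $\omega_2,\omega_3,\omega_4$, five times each. The positions $(1,1)$ produce $\omega_1,2\omega_2,\omega_3$, five times each.

Order either triple as $t_1\ge t_2\ge t_3$. Attacking the seven largest terms gives $5t_1+2t_2<3t_2+5t_3$, and hence $4t_1<5t_3$. Therefore $4\omega_3<5\omega_2$ and $8\omega_2<5\omega_3$. Together these give $32\omega_2<25\omega_2$, which is impossible.

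## V. Conclusion

We gave a secure estimator for every $2p$-sparse detectable linear Gaussian system. Its arithmetic cost is polynomial whenever $\beta$ is bounded, which includes networks of decoupled non-derogatory subsystems with pairwise sensors. We do not obtain polynomial cost for unbounded $\beta$. The constant $\rho$ depends on the conditioning of the chosen bases, and we do not claim that it is optimal.

## Appendix

### A. Proof of Theorem 5

Put $\Pi=\sum_{\lambda\in\Lambda}\Pi_\lambda$ and $\mu_\lambda=\|S_\lambda\|+\kappa_\lambda\|CS_\lambda\|$. For $k\ge L-1$ and $\tau=k-L+1$, define
$$\bar w_l=\sum_{s=0}^{l-1}A^{l-1-s}w(\tau+s),\qquad e_{\lambda,j}=\sum_{l=0}^{L-1}f_{\lambda,j,l}\big(v(\tau+l)+C\bar w_l\big),$$
$$Z(k)=\|\bar w_{L-1}\|+\|A^{L-1}\|\Big(\|(I-\Pi)x(\tau)\|+\sum_{\lambda\in\Lambda}\kappa_\lambda\sum_{j=0}^{\nu_\lambda-1}\mu_\lambda^j\|e_{\lambda,j}\|\Big).$$
For $k<L-1$, put $Z(k)=\|x(k)\|$. These variables do not depend on the attack.

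**Lemma 2.** For every noise realization and every $p$-sparse attack, $\|\bar x(k)-x(k)\|\le Z(k)$.

*Proof.* The case $k<L-1$ is immediate. Otherwise, fix $\lambda\in\Lambda$ and drop it from the subscripts. Let $\xi_j=(A-\lambda I)^j\Pi_\lambda x(\tau)$, so that $\xi_\nu=0$. Since $x(\tau+l)=A^lx(\tau)+\bar w_l$, equation (4) gives
$$\eta_j=C\xi_j+e_j+a_j,\qquad \operatorname{supp}a_j\subseteq\mathcal I,$$
where $a_j$ is the filtered attack. The identity $S(A-\lambda I)=I-VV'$ gives
$$\xi_j=S\xi_{j+1}+VV'\xi_j.\tag{9}$$
The argument of the decoder in (5) is therefore
$$H(V'\xi_j)+\big[e_j+CS(\xi_{j+1}-\hat\xi_{j+1})\big]+a_j .$$
Subtracting (9) from (5) and applying Theorem 3, we obtain
$$\|\hat\xi_j-\xi_j\|\le\mu\|\hat\xi_{j+1}-\xi_{j+1}\|+\kappa\|e_j\|.$$
Hence $\|\hat\xi_0-\Pi_\lambda x(\tau)\|\le\kappa\sum_j\mu^j\|e_j\|$. Now compare (6) with
$$x(k)=A^{L-1}\big(\Pi x(\tau)+(I-\Pi)x(\tau)\big)+\bar w_{L-1}.$$
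Taking the real part cannot increase the distance to the real vector $x(k)$, so the lemma follows. ∎

*Choice of $\rho$.* Let $\epsilon(k)$ be the error of the filter (2) when it is driven by $z$, and put $Y(k)=Z(k)+\|\epsilon(k)\|$. The covariances of $\bar w_{L-1}$ and $e_{\lambda,j}$ are explicit and do not depend on $k$. The two remaining processes satisfy
$$(I-\Pi)x(k+1)=A(I-\Pi)\,(I-\Pi)x(k)+(I-\Pi)w(k),$$
$$\epsilon(k+1)=(A-KCA)\epsilon(k)+Kv(k+1)-(I-KC)w(k).$$
Each recursion has a Schur stable matrix $\Phi$ and an input of constant covariance $\Omega$ that is independent of the current state. If $X_0$ is the initial covariance, the covariance at every time is dominated by the solution of $X=\Phi X\Phi'+\Omega+X_0$.

Apply Minkowski's inequality to the terms of $Y(k)$, and treat the first $L-1$ times directly. Given the $\kappa_\lambda$, this yields in polynomially many operations a number $\rho$ with
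$$\sup_k\mathbb E\,Y(k)^2\le\rho^2.$$

*Part 1.* By (7) and Lemma 2, $\|\tilde x(k)-x(k)\|\le\gamma+Z(k)$, which gives the error bound. The same inequality holds for the zero attack. The estimates computed from $y$ and from $z$ thus differ by at most $2(\gamma+Z(k))$, whose second moment is at most $4(\gamma+\rho)^2$.

*Part 2.* Without attack, $\|\hat x(k)-\bar x(k)\|\le Y(k)$. So $\tilde x(k)=\hat x(k)$ whenever $Y(k)\le\gamma$.

We can write $Y(k)=\psi(G)$, where $G$ is a standard real Gaussian vector and $\psi$ is a seminorm. Its Lipschitz constant is $M=\max_{\|u\|=1}\psi(u)$. A supporting functional at a maximizer gives a vector $\varphi$ with $\|\varphi\|\ge M$ and $|\varphi'u|\le\psi(u)$ for all $u$. Hence $M^2\le\mathbb E(\varphi'G)^2\le\rho^2$.

Gaussian concentration [19, Theorem 5.6] states that $\mathbb P(\psi(G)>\mathbb E\psi(G)+Ms)\le e^{-s^2/2}$ for every $M$-Lipschitz $\psi$ and $s>0$. Since $\mathbb E\psi(G)\le\rho$, the choice $s=\sqrt{2\ln(1/\delta)}$ gives $\mathbb P(Y(k)>\gamma)\le\delta$.

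*Part 3.* Since $d(H_\lambda)>2p$, we have $p/\sigma(H_\lambda)<\beta/2$. Therefore $\lfloor p/\sigma(H_\lambda)\rfloor\le\lceil\beta/2\rceil-1$. By Theorem 2, one decoder call costs $O\big(m^2n\,(n(p+1))^{\lceil\beta/2\rceil-1}\big)$ operations. There are $\sum_\lambda\nu_\lambda\le n$ calls per step. The rest of (2) and (4)–(7) costs $O(mn^2+n^3)$.

*Design cost.* The quantities $L$, $\nu_\lambda$, $V_\lambda$, $S_\lambda$, $\Pi_\lambda$ and $f_{\lambda,j,l}$ are found by linear algebra. A rank test detects $d(H_\lambda)=0$. Otherwise, run the procedure of Theorem 2 for $q=0,1,\dots$ until it fails. Every run has $q\le m$ and $t\le\beta$, so the total cost is $(m+n)^{O(\beta)}$. This decides (3) and, when the system is $2p$-sparse detectable, supplies both banks and the constants $\kappa_\lambda$. ∎

### B. Proof of Theorem 4

Fix $\lambda\in\Lambda$. Its eigenspace has a basis with one vector in each subsystem that has the eigenvalue $\lambda$. In this basis the columns of $H=H_\lambda$ are indexed by subsystems, and $H_{iu}\ne0$ only if sensor $i$ reads $u$. We may assume $d=d(H)\ge1$.

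Let $U\ne0$ be a subspace and $F=\operatorname{supp}HU$. Define
$$W=\{\theta:\ H_i\theta=0\text{ for }i\notin F,\ \ \theta_u=0\text{ for common }u\}.$$
Then $\dim U\le c+\dim W$ and $|F|\ge d$. It suffices to prove $\dim W\le\beta_0|F|/d$, with $\beta_0=2$ in case 1 and $\beta_0=b+1$ in case 2, because then $\dim U\le(c+\beta_0)|F|/d$. From now on we discard the common columns. For every nonzero $\theta\in W$, the set $\operatorname{supp}H\theta$ lies in $F$ and has at least $d$ elements.

*Case 1.* The space $W$ is defined by homogeneous equations in at most two unknowns each. Join two unknowns if they appear in the same defining equation. Different components are uncoupled, and within a component one coordinate determines all the others. So $W$ has a basis of vectors with disjoint supports. Each row of $H$ is nonzero on at most two of these vectors. Hence $d\dim W\le2|F|$.

*Case 2.* Fix a rooted tree decomposition of the graph induced on the columns, with bags $T_s$ of size at most $b+1$. Let $E_s$ be the set of vertices that occur only in bags of the subtree rooted at $s$. For a vertex set $X$, let $W(X)$ consist of the vectors of $W$ that vanish on $X$.

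Start with $X=\varnothing$. While $W(X)\ne0$, choose a deepest node $s$ such that some nonzero $\theta\in W(X)$ is supported in $E_s$. Such a node exists, since the root qualifies. Record $\theta$ and replace $X$ by $X\cup T_s$.

We claim that every $\tilde\theta\in W(X\cup T_s)$ vanishes on all bags of the subtree at $s$. Let $s_1$ be a child of $s$. Every vertex in a bag of the subtree at $s_1$ lies in $E_{s_1}\cup T_s$. A row with a nonzero entry in $E_{s_1}$ is therefore supported in $E_{s_1}\cup T_s$. Such a row takes the same value on $\tilde\theta$ as on the restriction of $\tilde\theta$ to $E_{s_1}$, extended by zero. All other rows vanish on this restriction. The restriction thus belongs to $W(X)$, and it is zero by the choice of $s$. This proves the claim.

A row with $H_i\theta\ne0$ has a nonzero entry in $E_s$, so it is supported in the bags of the subtree at $s$. By the claim, it vanishes on all vectors recorded later. The sets $\operatorname{supp}H\theta$ of the recorded vectors are therefore disjoint, and there are at most $|F|/d$ rounds. Each round lowers $\dim W(X)$ by at most $b+1$. Hence $\dim W\le(b+1)|F|/d$. ∎

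### C. Proof of Theorem 6

Let $C\in\mathbb Q^{m\times n}$ and $p\le m$ be given. After scaling rows, assume $C$ is integral. Starting from the coordinates of $x$, we add new coordinates one at a time. Each is determined from older ones by a *gate*, that is, an equation stating that an allowed sensor has value zero.

A single-coordinate gate creates a coordinate equal to zero. By filling unused slots with distinct zero coordinates, we obtain gates for
$$T_{ij}:u\mapsto-(\alpha_i/\alpha_j)u,\qquad i\ne j,\quad i,j\le3.$$
The composition $T_{31}T_{23}T_{12}$ is negation. Given $u$ and $v$, create $\tilde u=T_{31}u$ and $\tilde v=T_{32}v$. The gate $\alpha_1\tilde u+\alpha_2\tilde v+\alpha_3s=0$ then creates $s=u+v$. This also works when $u$ and $v$ are the same coordinate. By repeated doubling and adding, polynomially many gates produce a coordinate equal to each $C_ix$.

Form an $\alpha$-network with one sensor on each of these $m$ output coordinates and $2p+1$ copies of every gate sensor. A state that violates a gate has at least $2p+1$ nonzero outputs. The states that satisfy all gates are the unique extensions of the vectors $x$, and their outputs are $(Cx,0)$. By (3), the network is $2p$-sparse detectable if and only if $(I,C)$ is. Also, $(Cx+a,0)$ is a corrupted measurement of the extension of $x$, with the same number of corrupted entries as $a$. This proves the second assertion.

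For the first, it is NP-hard to decide whether a rational matrix $M$ has a nonzero kernel vector with at most $s$ nonzero entries [18]. We may assume $\ker M\neq0$. Take a matrix whose columns form a basis of $\ker M$, and repeat each row twice to obtain $C$. Then $(I,C)$ is $2s$-sparse detectable exactly when no such vector exists. Apply the construction above with $p=s$. ∎
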